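\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calj}{\mathcal{J}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\vth}{\vartheta}
\newcommand{\si}{\sigma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\halmos}{\hfill$\Box$}

\begin{document}

{\huge On unbounded loss functions for periodic signals\\[2mm] in a positive Harris recurrent diffusion}
\vskip0.6cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract: } A scalar diffusion is observed over $n$ periods of a signal in its drift. We assume Lipschitz coefficients, a diffusion coefficient bounded away from zero, a differentiable bi-Lipschitz parametrization of the signal over a bounded open set in $\R^d$, and positive Harris recurrence of the grid chain, without any rate. Among radial loss functions $\ell$ of polynomial growth, the local asymptotic minimax bound is attainable in all such models if and only if $\int_1^\infty \ell(x)x^{-3}dx<\infty$. Otherwise there is a model in which every estimator sequence has unbounded risk at almost every parameter. In particular, the best mean squared error that can be guaranteed is $o(n^{-1}\log n)$. A second integral test decides attainability along subsequences; it admits $x^2\log\log x$ and excludes $x^2(\log\log x)^{1+\varepsilon}$. One estimator gives all positive assertions.
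\quad{\bf MSC: 62 F 12, 62 M 05, 60 J 60}

\vskip0.6cm

We study efficient estimation of a periodic signal in the drift of a diffusion when the loss is unbounded. H\"opfner and Kutoyants [HK 09] proved local asymptotic normality (LAN) in this model from positive Harris recurrence of the grid chain, with no mixing rate, and deduced a local asymptotic minimax bound for bounded loss. Their remark 3.2 outlines why the bound is attained for all losses of polynomial growth if the parametrization is bi-Lipschitz on a bounded set and the diffusion coefficient $\si$ is bounded above and away from zero. We keep the hypotheses of that remark except for the upper bound on $\si$, and determine which radial loss functions remain.

The obstruction is a single excursion which lasts to the end of the observation and stays where $\si$ is large. If such an excursion starts with probability $q_n$ per period, then with probability about $kq_n$ the whole trajectory is worth only $k$ periods. Rescaled estimation errors therefore have a tail $nq_n/x^2$, which LAN does not detect. Positive recurrence forces $\sum_n q_n<\infty$, and nothing more. In theorem 1.1 we show that maximum likelihood, computed after deleting the long excursions, has no heavier tail than this, uniformly over local alternatives. In theorem 1.2 we realize every nonincreasing summable sequence $(q_n)$ in a lower bound for all estimators. The two integral tests follow in theorem 1.3. Section 3 gives the exact critical moment when $\si$ grows like a power.

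For convergence of moments of estimators see Ibragimov and Khasminskii [IH 81], Kutoyants [K 04] and Yoshida [Y 11]. These methods need quantitative control of the likelihood, which positive recurrence does not supply. Polynomial deviation bounds in the ergodic theorem are due to L\"ocherbach, Loukianova and Loukianov [LLL 11], [LL 11], for return times with a moment of order greater than one; we have the first moment only. LAN for periodic signals has been extended to unknown periods and to degenerate diffusions in [HK 11], [Ho 16], [Ho 19].

The lower bound closest to ours is that of Han, Jana and Wu [HJW 21], following [FOPS 16]. They obtain a minimax prediction risk of order $n^{-1}\log n$ for finite Markov chains by making the effective sample size roughly uniform on $\{1,\ldots,n\}$, and the same harmonic sum produces our logarithm. Their least favourable chains change with $n$. Our model is fixed, and its fixed return time distribution is what leads to the integral tests. We know of no earlier characterization of the losses for which positive recurrence guarantees efficiency.

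\section*{1.~ Efficiency under unbounded loss}

After a linear change of time the period is $1$. We observe, up to time $n$, the solution of
\begin{equation}\label{sde}
d\xi_t=[S(\vth,t)+b(\xi_t)]\,dt+\si(\xi_t)\,dW_t\,,\qquad \xi_0=x_0\,.
\end{equation}
Here $\vth$ ranges over a bounded open set $\Theta\subset\R^d$, and $S$ is continuous on $\Theta\times[0,\infty)$ and $1$-periodic in $t$. Write $Q^\vth_x$ for the law of the solution started at $x$, $Q^\vth=Q^\vth_{x_0}$, $E_\vth$ for expectation under $Q^\vth$, and $(\calg_t)$ for the observed filtration. Put $S_\vth=S(\vth,\cdot)$ and let $\|\cdot\|$ be the norm of $L^2[0,1]$. We call the model {\em admissible} if it satisfies the following four conditions. Two concern the process:
$$
\mbox{$b$ and $\si$ are Lipschitz, and }\inf\si>0\,; \leqno{(A1)}
$$
$$
\mbox{under each $\vth\in\Theta$, the grid chain $(\xi_k)_{k\ge0}$ is positive Harris recurrent.} \leqno{(A2)}
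$$
Two concern the parametrization. For constants $0<\underline C\le\overline C$ and all $\zeta,\zeta'\in\Theta$,
$$
\underline C\,|\zeta-\zeta'|\;\le\;\|S_\zeta-S_{\zeta'}\|\;\le\;\overline C\,|\zeta-\zeta'|\,, \leqno{(A3)}
$$
and for each $\vth\in\Theta$ there is $\dot S_\vth\in L^2([0,1],\R^d)$ with
$$
\Big\|\sup_{0<|\zeta-\vth|<\varepsilon}\frac{|S_\zeta-S_\vth-(\zeta-\vth)^\top\dot S_\vth|}{|\zeta-\vth|}\Big\|\;\longrightarrow\;0\qquad(\varepsilon\downarrow0)\,. \leqno{(A4)}
$$

Let $\X_k=(\xi_{k-1+s})_{0\le s\le1}$ be the $k$-th path segment, and $m^{(\vth)}$ the invariant probability of the chain $(\X_k)$, see theorem A below. Fix any $R>|x_0|$ and put
$$
K=\{f\in C[0,1]:\ \max|f|\le R\}\,.
$$
Since the diffusion is nondegenerate, $m^{(\vth)}(K)>0$. Hence $\lambda_\vth(s)=\int\si^{-2}(f(s))\,m^{(\vth)}(df)$ is bounded and bounded away from zero. Thus $(A4)$ is hypothesis $(H3)$ of [HK 09], and by $(A3)$ the Fisher information
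$$
I^{(\vth)}=\int_0^1\dot S_\vth(s)\dot S_\vth(s)^\top\lambda_\vth(s)\,ds
$$
is invertible.

A {\em loss function} will be a continuous nondecreasing $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$ and a polynomial majorant. The risk of a $\calg_n$-measurable estimator $\wt\vth_n$ and the local asymptotic minimax bound ([HK 09, corollary 1.1']) are
$$
\calr_n(\wt\vth_n,\zeta)=E_\zeta\,\ell\big(\sqrt n\,|\wt\vth_n-\zeta|\big)\,,\qquad
\calr^*(\vth)=\int\ell(|u|)\;\mathcal N\big(0,(I^{(\vth)})^{-1}\big)(du)\,.
$$
We say that $(\wt\vth_n)$ {\em attains the bound at $\vth$} if
\begin{equation}\label{attain}
\sup_{|\zeta-\vth|\le\kappa/\sqrt n}\big|\calr_n(\wt\vth_n,\zeta)-\calr^*(\vth)\big|\;\longrightarrow\;0\qquad\mbox{for every }\kappa<\infty\,.
\end{equation}

We now define our estimator. Let $\rho_0=0$ and let $\rho_1<\rho_2<\ldots$ be the indices $k\ge1$ with $\X_k\in K$. The $j$-th {\em cycle} is the interval $]\rho_{j-1}\wedge n,\rho_j\wedge n]$. Write $\tau_j$ for its length, and $N=\min\{j:\rho_j\ge n\}$ for the number of nonempty cycles. We delete every cycle with $\tau_j>N$, and write $G_n$ for the union of the other cycles. Let $\wh\vth_n$ be a measurable maximizer over the closure $\overline\Theta$ of
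\begin{equation}\label{contrast}
\zeta\;\longmapsto\;\int_{G_n}\frac{S_\zeta(t)}{\si^2(\xi_t)}\,\big(d\xi_t-b(\xi_t)dt\big)\;-\;\frac12\int_{G_n}\frac{S_\zeta^2(t)}{\si^2(\xi_t)}\,dt\,.
\end{equation}
Here $\zeta\mapsto S_\zeta$ is extended to a Lipschitz map $\R^d\to L^2[0,1]$ by Kirszbraun's theorem, and $(A3)$ persists on $\overline\Theta$. An integral over $G_n$ means the sum of the integrals over its periods. For these we take versions continuous in $\zeta$, which exist by Kolmogorov's criterion.

\medskip
{\bf 1.1 Theorem: } In every admissible model, the following holds for each $\vth\in\Theta$.

a) For every bounded sequence $(h_n)$ and $\zeta_n=\vth+h_n/\sqrt n$, the law of $\sqrt n(\wh\vth_n-\zeta_n)$ under $Q^{\zeta_n}$ converges to $\mathcal N(0,(I^{(\vth)})^{-1})$.

b) There is a positive nonincreasing summable sequence $(\bar q_\vth(n))_{n\ge1}$ with the following property. For all $\kappa,p>0$ there is $C<\infty$ such that, for all $n\ge1$ and $x>0$,
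\begin{equation}\label{upper}
\sup_{|\zeta-\vth|\le\kappa/\sqrt n}Q^\zeta\big(\sqrt n\,|\wh\vth_n-\zeta|>x\big)\;\le\;C\Big(\frac1{x^p}+\frac{n\,\bar q_\vth(n)}{x^2}\Big)\,.
\end{equation}

\medskip
The second term in (\ref{upper}) cannot be improved. To show this we use diffusions which are kept recurrent by their volatility alone, a mechanism known from [CHLS 97]:
$$
\begin{array}{l}
b\equiv0\,,\quad x_0=0\,,\quad \int\si^{-2}(x)\,dx<\infty\,,\\[1mm]
\mbox{$\si$ is positive, even, Lipschitz, and nondecreasing on $[0,\infty)$.}
\end{array}\leqno{(B1)}
$$
On the signal we need only that, for some $L<\infty$,
$$
\sup_t|S(\zeta,t)-S(\zeta',t)|\;\le\;L\,|\zeta-\zeta'|\qquad\mbox{for all }\zeta,\zeta'\in\Theta\,.\leqno{(B2)}
$$
Write $|B|$ for the Lebesgue measure of $B\subset\R^d$.

\medskip
{\bf 1.2 Theorem: } a) Assume $(B1)+(B2)$. Then $(A1)+(A2)$ hold, and for every $\delta>0$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $z>0$ satisfy $z\ge\sqrt n\,\si(z)$. Then for every estimator $\wt\vth_n$ and every Borel set $B\subset\Theta$ with $|B|\ge\delta$,
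\begin{equation}\label{lower}
\frac1{|B|}\int_B Q^\vth\big(\sqrt n\,|\wt\vth_n-\vth|>x\big)\,d\vth\;\ge\;c\,\frac{n}{z\,x^2}\qquad\mbox{for }1\le x\le c\sqrt n\,.
\end{equation}

b) For every positive nonincreasing summable sequence $(q_n)_{n\ge1}$ there is a real-analytic $\si$ as in $(B1)$ such that, for each $n$, some $z\le1/q_n$ satisfies $z\ge\sqrt n\,\si(z)$. For this $\si$, the lower bound in (\ref{lower}) is at least $c\,nq_n/x^2$.

\medskip
These models are admissible as soon as the signal also satisfies $(A3)+(A4)$. An example is $S(\vth,t)=\sum_{j=1}^d\vth_jf_j(t)$ with linearly independent continuous $1$-periodic functions $f_j$. To a loss function we associate
$$
H(y)=1+\int_1^y x^{-2}\,d\ell(x)\,,\qquad y\ge1\,.
$$
By Fubini's theorem, $H$ is bounded if and only if $\int_1^\infty\ell(x)x^{-3}dx<\infty$.

\medskip
{\bf 1.3 Theorem: } Let $\ell$ be a loss function.

a) If $\int_1^\infty\ell(x)x^{-3}dx<\infty$, then $(\wh\vth_n)$ attains the bound at every point of every admissible model.

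If this integral diverges, there is a real-analytic $\si$ as in $(B1)$ such that, for every signal with $(B2)$ and every estimator sequence,
$$
\limsup_{n\to\infty}\calr_n(\wt\vth_n,\vth)=\infty\qquad\mbox{for almost all }\vth\in\Theta\,.
$$

b) If $\int_1^\infty\frac{dy}{yH(y)}=\infty$, then at every point of every admissible model $(\wh\vth_n)$ satisfies (\ref{attain}) along a subsequence. In a given model, one subsequence serves for almost all $\vth$.

If this integral converges, there is a real-analytic $\si$ as in $(B1)$ such that, for every signal with $(B2)$ and every estimator sequence,
$$
\calr_n(\wt\vth_n,\cdot)\;\longrightarrow\;\infty\qquad\mbox{in Lebesgue measure on }\Theta\,.
$$

\medskip
An exceptional set is needed in the negative assertions, as a constant estimator shows. In the last case of the theorem, the maximal risk over any fixed open set tends to infinity. So the local minimax risk in the form used in [IH 81] is infinite at every point, although LAN holds at every point whenever the model is admissible.

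\medskip
{\bf 1.3' Corollary: } At every point of every admissible model,
$$
\liminf_{n\to\infty}\,n\,E_\vth|\wh\vth_n-\vth|^2={\rm tr}\,(I^{(\vth)})^{-1}\,,\qquad
E_\vth|\wh\vth_n-\vth|^2=o\Big(\frac{\log n}{n}\Big)\,,
$$
and $E_\vth|\wh\vth_n-\vth|^p=o(1/n)$ for $p>2$. Conversely, let $0<\eta_n\to0$. There is a real-analytic $\si$ as in $(B1)$ such that, for every signal with $(B2)$, every estimator sequence, every $p>2$ and almost all $\vth$,
$$
\limsup_{n\to\infty}\frac{n}{\eta_n\log n}\,E_\vth|\wt\vth_n-\vth|^2\;=\;\limsup_{n\to\infty}\frac{n}{\eta_n}\,E_\vth|\wt\vth_n-\vth|^p\;=\;\infty\,.
$$

\medskip
{\bf 1.4 Example: } Theorem 1.3 gives the following exact ranges in which the bound is attainable in all admissible models.
\begin{center}
\begin{tabular}{l|c|c}
$\ell(x)$ for large $x$ & along the full sequence & along a subsequence, for almost all $\vth$\\ \hline
$x^p$ & $p<2$ & $p\le2$\\
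$x^2(\log x)^a$ & $a<-1$ & $a\le0$\\
$x^2(\log\log x)^a$ & never & $a\le1$
\end{tabular}
\end{center}

\section*{2.~ Proofs}

We use two results on periodic diffusions.

\medskip
{\bf Theorem A: } ([HK 10, theorem 2.1], [HK 09, theorem 1.1]) Consider an admissible model and $\vth\in\Theta$.

a) The segment chain $(\X_k)$ is positive Harris recurrent. With $m^{(\vth)}$ its invariant probability, $\frac1n\sum_{k\le n}1_K(\X_k)\to m^{(\vth)}(K)$ almost surely.

b) There are random vectors $\Delta_n$, converging in law under $Q^\vth$ to $\mathcal N(0,I^{(\vth)})$, such that for bounded $(h_n)$ the log-likelihood ratio of $\vth+h_n/\sqrt n$ against $\vth$ on $\calg_n$ is
$$
h_n^\top\Delta_n-\tfrac12h_n^\top I^{(\vth)}h_n+o_{Q^\vth}(1)\,.
$$

\medskip
Under $(A1)$ the solution of (\ref{sde}) depends continuously on its initial time and position. It also has the support property: on a bounded time interval, it charges every nonempty open set of paths with the given starting point. We use Kolmogorov's criterion ([RY 91, theorem I.2.1]) in the following form. If $Y$ is a continuous random field on $\R^d$ with values in a Banach space, $Y(0)=0$ and $p>d$, then
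\begin{equation}\label{kolm}
E\|Y(v)-Y(v')\|^p\le|v-v'|^p\ \mbox{ for all }v,v'\quad\Longrightarrow\quad E\sup_{|v|\le a}\|Y(v)\|^p\le C(p,d)\,a^p\,.
\end{equation}
The letters $c,C$ denote positive constants which may change from line to line, and $P_{s,t}$ is the transition semigroup.

Positive recurrence controls return times only on average over the starting point. The first lemma removes the averaging. It is a form of the classical parabolic Harnack inequality, which in one dimension follows from the crossing of paths.

\medskip
{\bf 2.1 Lemma: } Assume $(A1)$ and fix $\vth$. For every $R>0$ there is $C$ such that
$$
P_{0,1}(x,\cdot)\;\le\;C\,P_{0,2}(y,\cdot)\qquad\mbox{for all }|x|,|y|\le R\,.
$$

{\bf Proof: } Let $F\ge0$ be bounded and continuous, with $a=P_{0,1}F(x)>0$. The function $u(t,\cdot)=P_{t,2}F$ is bounded and continuous on $[1,2]\times\R$, and $u(1,x)=a$ by periodicity. Started from $(1,x)$, the continuous martingale $u(t,\xi_t)$ cannot reach $a/2$ with probability one. So there is a continuous $\gamma:[1,2]\to\R$ with $\gamma(1)=x$ and $u(t,\gamma(t))>a/2$ for all $t$.

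If $\gamma(2)\ge0$, every path with $\xi_1>R$ and $\xi_2<0$ meets $\gamma$. Otherwise every path with $\xi_1<-R$ and $\xi_2>0$ does. The $Q^\vth_y$-probabilities of these two open events are positive and lower semicontinuous in $y$, hence at least some $c>0$ on $[-R,R]$. Stopping $u(t,\xi_t)$ when the path meets $\gamma$ gives $P_{0,2}F(y)\ge ca/2$. \halmos

\medskip
The sequence in theorem 1.1 is defined, for real $t>0$, by
\begin{equation}\label{qbar}
q_\vth(t)=\sup_{|x|\le R}Q^\vth_x(\rho_1>t)\,,\qquad \bar q_\vth(t)=\sum_{i\ge0}e^{-i^2}q_\vth(2^{-i}t)\,.
\end{equation}
Both functions are nonincreasing. Since $q_\vth(t)=1$ for $t<1$, we have $\bar q_\vth>0$. Both are continuous in $\vth$, because by Girsanov's theorem $\vth\mapsto Q^\vth_x|_{\calg_t}$ is continuous in total variation, uniformly in $x$. Condition $(A2)$ contains no uniformity in the parameter. Part b) of the next lemma provides the uniformity we need.

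\medskip
{\bf 2.2 Lemma: } Consider an admissible model and $\vth\in\Theta$.

a) $\int_0^\infty\bar q_\vth(t)\,dt<\infty$.

b) For all $\kappa>0$ and $r\ge1$ there is $C$ such that $q_\zeta(t/r)\le C\,\bar q_\vth(t)$ whenever $t|\zeta-\vth|^2\le\kappa^2$.

{\bf Proof: } 1)~ Apply lemma 2.1 to $F=Q^\vth_\cdot(\rho_1>l)$, for an integer $l\ge1$. For $|y|\le R$ we get
$$
q_\vth(l+1)\;\le\;C\,Q^\vth_y(\X_3,\ldots,\X_{l+2}\notin K)\,.
$$
Let $\mathbb P$ be the law of the stationary segment chain. Take for $y$ the endpoint of $\X_0$, integrate over $\{\X_0\in K\}$, and split according to the last $i\in\{0,1,2\}$ with $\X_i\in K$. This gives
$$
m^{(\vth)}(K)\,q_\vth(l+1)\;\le\;3C\;\mathbb P(\X_0\in K,\ \rho_1>l)\,.
$$
The right side is summable in $l$ by Kac's formula. Hence $\int\bar q_\vth=\sum_i2^ie^{-i^2}\int q_\vth<\infty$.

2)~ In b) we may assume $t\ge r$, since $\bar q_\vth(r)>0$. Put $t_i=2^{-i}t/r$, and let $i_0$ be the first index with $t_{i_0}<1$. Work under $Q^\vth_x$, $|x|\le R$, and consider the martingale $M=\int_0^\cdot(S_\zeta-S_\vth)\,\si^{-1}(\xi)\,dW$. Choose weights $a_i$ proportional to $2^{-i/4}$ with $\sum_{i\ge0}a_i=1$, and put
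$$
Y_i=(M_{t_i}-M_{t_{i+1}})/a_i\quad(i<i_0)\,,\qquad Y_{i_0}=M_{t_{i_0}}/a_{i_0}\,.
$$
The likelihood ratio of $\zeta$ against $\vth$ at time $t_0$ is at most
\begin{equation}\label{lr}
\exp\Big(\sum_{i\le i_0}a_iY_i\Big)\;\le\;e+\sum_{i\le i_0}e^{Y_i}1_{\{Y_i>1\}}\,.
\end{equation}
For $i\le i_0$ we have $t_i\ge\frac12$, so $\langle M\rangle_{t_i}\le Ct_i|\zeta-\vth|^2\le C2^{-i}$ by $(A1)+(A3)$. Thus $Y_i$ is a martingale increment with bracket at most $v_i=C2^{-i/2}$. By Cauchy--Schwarz and the exponential inequality, the conditional expectation of $e^{Y_i}1_{\{Y_i>1\}}$ at the beginning of its time interval is at most
$$
\big(e^{2v_i}\,e^{-1/(2v_i)}\big)^{1/2}\;\le\;C\exp(-c\,2^{i/2})\,.
$$
Integrate (\ref{lr}) over $\{\rho_1>t_0\}$, and in the $i$-th term enlarge this event to $\{\rho_1>t_{i+1}\}\in\calg_{t_{i+1}}$. For $i=i_0$ this is the sure event. We obtain
$$
q_\zeta(t/r)\;\le\;C\sum_{i\ge0}\exp(-c\,2^{i/2})\,q_\vth(t_{i+1})\,.
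$$
Fix an integer $l$ with $2^l\ge2r$. Then $t_{i+1}\ge2^{-i-l}t$ and $\exp(-c2^{i/2})\le Ce^{-(i+l)^2}$, which proves b). \halmos

\medskip
{\bf 2.3 Proof of theorem 1.1: } We begin with b). Fix $\vth,\kappa,p$, put $r=p+1$, and let $|\zeta-\vth|\le\kappa/\sqrt n$. In steps 1)--5) we work under $Q=Q^\zeta$. Constants do not depend on $n$, $\zeta$, $x$ or on the integer $k$ below.

1)~ Put $\calf_j=\calg_{\rho_j\wedge n}$. The $\rho_j$ are integer-valued stopping times with $|\xi_{\rho_j}|\le R$, and $\tau_j\le n$. The strong Markov property, periodicity and lemma 2.2 give
\begin{equation}\label{cycles}
E(\tau_j\mid\calf_{j-1})\le C\,,\qquad Q(\tau_j>n/r\mid\calf_{j-1})\le C\,\bar q_\vth(n)\,.
\end{equation}
Let $\calj=\{i+1,\ldots,i'\}\subset\{1,\ldots,k\}$. Since $(1+s)^y\le1+sy$ for $0\le y\le1$, successive conditioning yields
\begin{equation}\label{expo}
E\Big((1+s)^{\sum_{j\in\calj}(\tau_j\wedge a)/a}\;\Big|\;\calf_i\Big)\;\le\;\exp(Csk/a)\qquad\mbox{for all }a,s>0\,.
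\end{equation}

2)~ From now on $k$ runs through the powers of two in $[1,2n[$. Let $D_j$ consist of the first $\tau_j\wedge k$ periods of cycle $j$. This is an interval between two stopping times. For $v\in\R^d$ define
$$
Y_j(v)=\int_{D_j}\frac{S_{\zeta+v/\sqrt k}(t)-S_\zeta(t)}{\si(\xi_t)}\,dW_t\,,\qquad U_\calj=\frac1k\sum_{j\in\calj}(\tau_j\wedge k)\,,
$$
$$
V_\calj\;=\;1+U_\calj+\sup_{v\in\R^d}\;(1+|v|)^{-3/2}\max_{l}\Big|\sum_{j\in\calj,\,j\le l}Y_j(v)\Big|\,,
$$
with $V_\emptyset=1$. We claim that
\begin{equation}\label{Vmom}
E(V_\calj^{\,\beta}\mid\calf_i)\;\le\;C_\beta\qquad\mbox{for every }\beta>0\,.
\end{equation}
For $U_\calj$ use (\ref{expo}) with $a=k$ and $s=1$. By $(A1)$ and the Lipschitz property of $S$, the stochastic integral $\sum_{j\in\calj}(Y_j(v)-Y_j(v'))$ has bracket at most $CU_\calj|v-v'|^2$. Apply the Burkholder--Davis--Gundy inequality, and then (\ref{kolm}) to the vector of partial sums in the maximum norm. For $\beta>d$, the supremum of this norm over $|v|\le2^u$ has conditional $L^\beta$-norm at most $C2^u$. As $\sum_{u\ge0}2^u2^{-3u/2}<\infty$, (\ref{Vmom}) follows.

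3)~ We show that on the event $\{k/2<N\le k\}$
\begin{equation}\label{basic}
\sqrt k\,|\wh\vth_n-\zeta|\;\le\;C\,V^4\,.
\end{equation}
Here one may always take $V=V_{\{1,\ldots,k\}}$. If cycle $i$ is deleted, one may also take
$$
V=V^{(i)}:=V_{\{1,\ldots,i-1\}}+V_{\{i+1,\ldots,k\}}\,.
$$
Let $\nu$ be the number of deleted cycles. Each has length greater than $k/2$, so $\nu+1\le2V$ for either choice of $V$. Put $v=\sqrt k(\wh\vth_n-\zeta)$. If $\nu+1>k/4$, then $|v|\le\sqrt k\,{\rm diam}\,\Theta\le C\sqrt V$, and we are done.

Suppose $\nu+1\le k/4$. Since $\wh\vth_n$ maximizes (\ref{contrast}), and every retained cycle coincides with its $D_j$,
$$
\frac12\int_{G_n}\frac{(S_{\wh\vth_n}-S_\zeta)^2(t)}{\si^2(\xi_t)}\,dt\;\le\;\sum_{j\le k:\ \tau_j\le N}Y_j(v)\,.
$$
At least $N-1-\nu\ge k/4$ retained cycles end with a segment in $K$. By $(A3)$ the left side is at least $c|v|^2$. The indices on the right form at most $\nu+1$ intervals, none of which contains a deleted index. The sum over each interval is a difference of two partial sums. Hence the right side is at most $4V^2(1+|v|)^{3/2}$, and (\ref{basic}) follows.

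4)~ As in the inequality of Fuk and Nagaev [FN 71], we separate the effect of one large summand. Let $\Omega_1$ be the event that $\tau_i>\max(N,n/r)$ for some $i$. Such a cycle is deleted. The first summand of $V^{(i)}$ is $\calf_{i-1}$-measurable, and $\tau_i$ is $\calf_i$-measurable. Therefore (\ref{cycles}) and (\ref{Vmom}) give
$$
E\big((V^{(i)})^{16}\,1_{\{\tau_i>n/r\}}\big)\;\le\;C\,\bar q_\vth(n)\,.
$$
This is the purpose of the deletion: we need no information on the noise during a cycle which is conditioned to be long. By (\ref{basic}), Markov's inequality, and summation over $i\le k$ and over the powers of two $k$,
\begin{equation}\label{onejump}
Q\big(\Omega_1,\ \sqrt n|\wh\vth_n-\zeta|>x\big)\;\le\;C\,\bar q_\vth(n)\sum_k k\,\min\Big\{1,\Big(\frac{n}{kx^2}\Big)^2\Big\}\;\le\;C\,\frac{n\,\bar q_\vth(n)}{x^2}\,.
\end{equation}

5)~ On the complement we have
$$
Q(\Omega_1^c,\ N\le k)\;\le\;C\,(k/n)^r\,.
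$$
This is trivial for $k\ge n/r$. For $k<n/r$, the event implies that all $\tau_j$ are at most $n/r$ and that $\sum_{j\le k}\tau_j=n$. The bound then follows from (\ref{expo}) with $a=n/r$ and $s=n/k$. Now (\ref{basic}), (\ref{Vmom}) and Cauchy--Schwarz give
$$
E\big((\sqrt n|\wh\vth_n-\zeta|)^p\,1_{\Omega_1^c}\big)\;\le\;C\sum_k(n/k)^{p/2}(k/n)^{r/2}\;\le\;C\,.
$$
Together with (\ref{onejump}) this proves (\ref{upper}). Summability of $\bar q_\vth$ is lemma 2.2 a).

6)~ It remains to prove a). By theorem A, $\rho_j/j\to1/m^{(\vth)}(K)$ almost surely under $Q^\vth$. Hence $N/n\to m^{(\vth)}(K)$ and $\max_j\tau_j=o(n)$. So eventually no cycle is deleted, and $\wh\vth_n$ maximizes the full likelihood.

Consider the log-likelihood ratio as a function of the local parameter $h$. Its martingale part has increments of $L^\beta$-norm at most $C_\beta|h-h'|$ for every $\beta$. Its compensator is Lipschitz on bounded sets, with a deterministic constant independent of $n$. By Kolmogorov's tightness criterion, the expansion in theorem A b) therefore holds uniformly on compact sets of $h$. By b), $\sqrt n(\wh\vth_n-\vth)$ is tight. Since $I^{(\vth)}$ is positive definite, it follows that
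$$
\sqrt n(\wh\vth_n-\vth)=(I^{(\vth)})^{-1}\Delta_n+o_{Q^\vth}(1)\,.
$$
Le Cam's third lemma ([LY 90]), applied along subsequences on which $h_n$ converges, gives a). \halmos

\medskip
{\bf 2.4 Proof of theorem 1.2: } Write $w=\si^{-2}$. This function is integrable and nonincreasing on $[0,\infty)$. Hence $xw(x)$ is bounded and tends to $0$ as $x\to\infty$. By $(B2)$, $A=\sup|S|$ is finite. In steps 1) and 3) the drift is any continuous periodic function $s(t)$ with $|s|\le A$. Constants there depend neither on $s$ nor on the starting time. Put $\mathcal L_t=s(t)\partial_x+\frac12\si^2\partial_x^2$, and let $T_y$ be the time needed for $|\xi|$ to reach $y$.

1)~ For $x\ge0$ define the bounded function $g(x)=2A\int_0^xw$, and
\begin{equation}\label{psi}
\phi_\pm(x)=\int_0^xe^{\pm g(y)}dy\,,\qquad \psi(x)=2\int_0^xe^{-g(y)}\int_y^\infty e^{g(u)}w(u)\,du\,dy\,.
\end{equation}
Direct differentiation gives
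$$
\mathcal L_t\phi_+=(s+A)\phi_+'\ge0\,,\qquad \mathcal L_t\phi_-=(s-A)\phi_-'\le0\,,\qquad \mathcal L_t\psi=(s-A)\psi'-1\le-1\,.
$$
Both $\phi_\pm(x)$ lie between two positive multiples of $x$. Optional stopping, and reflection for negative $x$, yield
\begin{equation}\label{hit}
E_xT_0\le\psi(|x|)\,,\qquad c\,\frac{|x|}y\;\le\;Q_x(T_y<T_0)\;\le\;C\,\frac{|x|}y\qquad(0<|x|\le y)\,.
\end{equation}
Also $E_0T_1\le C$, since the drift is bounded and $\si\ge\si(0)>0$.

2)~ We check $(A2)$. By lemma 2.1 with $x=0$, the grid chain is irreducible and compact sets are small. Choose $V\ge0$ of class $C^2$ with $V(x)=\psi(|x|)$ for $|x|\ge1$. Then $\mathcal L_tV\le-1+C1_{[-1,1]}$, and so
$$
P_{0,1}V(x)-V(x)\;\le\;-1+C\,Q_x\big(\min_{t\le1}|\xi_t|\le1\big)\,.
$$
The function $f(x)=(1+x^2)^{-1}$ satisfies $\mathcal L_tf\le Cf$, so the last probability is at most $Cf(x)$. Thus $P_{0,1}V-V$ is bounded above, and is at most $-\frac12$ outside a compact set. Foster's criterion ([MT 93, theorem 11.3.4]) gives positive Harris recurrence.

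3)~ Let $z\ge\sqrt n\,\si(z)$. Then $z\ge\sqrt n\,\si(0)$ and $n/z\le zw(z)$. Hence $n/z\to0$ as $n\to\infty$, uniformly in such $z$. Put $y=z/2$ and $\theta=T_y+n$. For $n\ge n_0$ and $1\le k\le n$ we construct an event $\Gamma_k\in\calg_\theta$, the same for all $s$, such that
\begin{equation}\label{event}
c\,\frac kz\;\le\;Q_0(\Gamma_k)\;\le\;C\,\frac kz\,,\qquad\quad \int_0^\theta w(\xi_t)\,dt\le Ck\quad\mbox{on }\Gamma_k\,.
\end{equation}

Divide $[0,T_y]$ into trials. A trial starts at $0$, runs until $|\xi|=1$, and then runs until $|\xi|\in\{0,y\}$. It succeeds if it ends with $|\xi|=y$. Let $\nu$ be the index of the first success. Given the past, a trial succeeds with probability between $c/y$ and $C/y$, by (\ref{hit}). In particular $\theta<\infty$ almost surely. Since $k\le n\le y$,
$$
c\,k/y\;\le\;Q_0(\nu\le k)\;\le\;C\,k/y\,.
$$
Let $J_i$ be the integral of $w(\xi_t)$ over trial $i$. Given the past at the start of that trial,
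$$
E(J_i\mid\mbox{past})\le C\,,\qquad E\big(J_i\,1_{\{{\rm trial}\ i\ {\rm succeeds}\}}\mid\mbox{past}\big)\le C/y\,.
$$
The first bound holds because $w$ and the mean duration of a trial are bounded. For the second, at any time $t$ in the trial the conditional probability of success is at most $C(1+|\xi_t|)/y$. Insert this under the time integral, and use that $(1+|x|)w(x)$ is bounded.

It follows that $E(J_i1_{\{\nu=j\}})\le C/y$ for all $i\le j$. Thus $J=\int_0^{T_y}w(\xi_t)dt$ satisfies $E(J1_{\{\nu\le k\}})\le Ck^2/y$. By Markov's inequality there is a constant $M$ with
$$
Q_0(\nu\le k,\ J\le Mk)\;\ge\;c\,k/y\,.
$$
We take
$$
\Gamma_k=\{\nu\le k,\ J\le Mk\}\cap\{z/4\le|\xi_t|\le z\ \mbox{ for }T_y\le t\le\theta\}\,.
$$
During $[T_y,\theta]$ the drift moves the path by at most $An\le z/8$. The martingale part, stopped when $|\xi|$ leaves $[z/4,z]$, has bracket at most $n\si^2(z)\le z^2$. By time change, the second event in $\Gamma_k$ has conditional probability, given $\calg_{T_y}$, at least $P(\max_{t\le1}|W_t|<\frac18)>0$. On this event $\int_{T_y}^\theta w(\xi_t)dt\le nw(z/4)\le Cn/z\le1$. This proves (\ref{event}).

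4)~ Let $|\zeta-\zeta'|\le\sqrt{d/k}$. Let $Q^\circ$ be the law with drift $\frac12(S_\zeta+S_{\zeta'})$, and let $\Lambda,\Lambda'$ be the densities of $Q^\zeta,Q^{\zeta'}$ with respect to $Q^\circ$ on $\calg_\theta$. By Girsanov's formula, $(B2)$ and (\ref{event}),
$$
\sqrt{\Lambda\Lambda'}\;=\;\exp\Big(-\frac18\int_0^\theta(S_\zeta-S_{\zeta'})^2(t)\,w(\xi_t)\,dt\Big)\;\ge\;c\qquad\mbox{on }\Gamma_k\,.
$$
We apply (\ref{event}) to all three laws. Cauchy--Schwarz gives
$$
\Big(c\,\frac kz\Big)^2\;\le\;\Big(\int_{\Gamma_k}\sqrt{\Lambda\Lambda'}\,dQ^\circ\Big)^2\;\le\;\big(Q^\zeta(\Gamma_k)+Q^{\zeta'}(\Gamma_k)\big)\int\Lambda\wedge\Lambda'\,dQ^\circ\;\le\;C\,\frac kz\int\Lambda\wedge\Lambda'\,dQ^\circ\,.
$$
For $\varepsilon>0$ put $e(\zeta)=Q^\zeta(|\wt\vth_n-\zeta|>\varepsilon)$. The estimator is $\calg_\theta$-measurable because $\theta\ge n$. It cannot be within $\varepsilon$ of two points which are more than $2\varepsilon$ apart. Hence
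\begin{equation}\label{twopoint}
e(\zeta)+e(\zeta')\;\ge\;c\,k/z\qquad\mbox{whenever }2\varepsilon<|\zeta-\zeta'|\le\sqrt{d/k}\,.
\end{equation}

5)~ Partition $\R^d$ into cubes of side $k^{-1/2}$. Those meeting $\Theta$ have total volume at most some $V_0$ independent of $k$. Call a cube rich if $B$ fills at least the proportion $\eta=\delta/(2V_0)$ of it. The rich cubes contain at least half of $B$.

Choose $a\in\,]0,1[$ such that a ball of radius $2a$ has volume at most $\eta/2$, and let $\varepsilon\le ak^{-1/2}$. Draw two points independently and uniformly from the part of $B$ in a rich cube. With probability at least $\frac12$ they are more than $2\varepsilon$ apart. By (\ref{twopoint}), the average of $e$ over this part of $B$ is at least $ck/(4z)$. Summing over rich cubes, we get
$$
\frac1{|B|}\int_Be(\vth)\,d\vth\;\ge\;\frac{c\,k}{8z}\,.
$$
For $1\le x\le a\sqrt n$ take $\varepsilon=x/\sqrt n$ and $k=\lfloor a^2n/x^2\rfloor$. This gives (\ref{lower}).

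6)~ For b), put $y_j=1/q_{4^j}$. The $y_j$ are nondecreasing, and $\sum_j4^j/y_j<\infty$ by condensation. Define
$$
\frac1{\si^2(x)}\;=\;8\sum_{j\ge0}\frac{4^j}{y_j^2+x^2}\,.
$$
The series converges uniformly in the complex strip $|{\rm Im}\,x|\le y_0/2$, and its integral over $\R$ is $8\pi\sum_j4^j/y_j$. So $\si$ is real-analytic, positive, even, and increasing on $[0,\infty)$. Since $x^2/\si^2(x)$ increases, $0\le\si'(x)\le\si(x)/x\le\si(1)$ for $x\ge1$. Thus $\si$ is Lipschitz. For $4^j\le n<4^{j+1}$ take $z=y_j$. Then $z\le1/q_n$, and the $j$-th term of the series gives $z^2/\si^2(z)\ge4^{j+1}>n$. \halmos

\medskip
{\bf 2.5 Proof of theorem 1.3 and corollary 1.3': }

1)~ Consider an admissible model and $|\zeta-\vth|\le\kappa/\sqrt n$. Put $D=1+{\rm diam}\,\Theta$ and $X=\sqrt n|\wh\vth_n-\zeta|$, so that $X\le D\sqrt n$. Choose $p$ with $\int_1^\infty x^{-p}d\ell(x)<\infty$. For $M\ge1$, (\ref{upper}) gives
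$$
E_\zeta\big(\ell(X)-\ell(X\wedge M)\big)=\int_M^\infty Q^\zeta(X>x)\,d\ell(x)\;\le\;C\int_M^\infty x^{-p}d\ell(x)+C\,n\bar q_\vth(n)\,H(D\sqrt n)\,.
$$
Theorem 1.1 a) applies to the bounded loss $\ell(\cdot\wedge M)$. Letting $M$ tend to infinity slowly, we obtain
\begin{equation}\label{excess}
\sup_{|\zeta-\vth|\le\kappa/\sqrt n}\big|\calr_n(\wh\vth_n,\zeta)-\calr^*(\vth)\big|\;\le\;o(1)+C\,n\bar q_\vth(n)\,H(D\sqrt n)\,.
\end{equation}
Since $\bar q_\vth$ is nonincreasing and summable, $n\bar q_\vth(n)\to0$. This proves the positive assertion in a).

2)~ Suppose $\int_1^\infty dy/(yH(y))=\infty$. Then $\sum_n1/(nH(n))=\infty$, so every positive summable sequence $(a_n)$ has $\liminf na_nH(n)=0$. For large $n$ we have $H(D\sqrt n)\le H(n)$. Taking $a_n=\bar q_\vth(n)$ gives a subsequence, independent of $\kappa$, along which the right side of (\ref{excess}) vanishes.

For a common subsequence use the summable sequence
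$$
a_n=\int_\Theta\frac{\bar q_\vth(n)}{\sum_{l\ge1}\bar q_\vth(l)}\,d\vth\,,
$$
and choose $n_j\uparrow\infty$ with $\sum_jn_ja_{n_j}H(n_j)<\infty$. By Fubini's theorem, $n_j\bar q_\vth(n_j)H(n_j)\to0$ for almost all $\vth$. This proves the positive assertions in b).

3)~ Take $\si$ from theorem 1.2 b), for a sequence $(q_n)$ to be chosen. Integrate (\ref{lower}) against $d\ell(x)$. The resulting bound on the average risk holds for every $B$ with $|B|\ge\delta$. Consequently, for large $n$ and with $c=c(\delta)$,
\begin{equation}\label{measure}
\Big|\Big\{\vth\in\Theta:\ \calr_n(\wt\vth_n,\vth)<c\,nq_n\big(H(c\sqrt n)-1\big)\Big\}\Big|\;<\;\delta\,.
\end{equation}
If $H$ is unbounded, the risk therefore tends to infinity in measure along every subsequence on which $nq_nH(n^{1/4})\to\infty$.

For the negative assertion in a), choose $n_j\uparrow\infty$ with $H(n_j^{1/4})\ge4^j$, and put
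\begin{equation}\label{sparse}
q_n=\sum_{j\ge1}\frac{2^{-j}}{n_j}\,1_{\{n\le n_j\}}\,.
\end{equation}
This sequence is positive, nonincreasing and summable, and $n_jq_{n_j}\ge2^{-j}$. The risk tends to infinity in measure along $(n_j)$, hence almost everywhere along a further subsequence.

For the negative assertion in b), the sequence $a_n=1/(nH(n^{1/4}))$ is nonincreasing and summable. Choose $\beta_j>0$ with $\sum_n(a_n\wedge\beta_j)\le2^{-j}$, and put $q_n=\sum_{j\ge1}(a_n\wedge\beta_j)$. Then $(q_n)$ is positive, nonincreasing and summable, and $nq_nH(n^{1/4})=q_n/a_n\to\infty$.

4)~ For $\ell(x)=x^2$ we have $H(y)=1+2\log y$. For $\ell(x)=x^p$ with $p>2$, $H(y)$ has order $y^{p-2}$. The two rates in the corollary follow from (\ref{excess}). The value of the $\liminf$ follows from theorem 1.3 b), theorem 1.1 a) and Fatou's lemma. For the converse, choose $n_j\uparrow\infty$ with $\eta_{n_j}\le4^{-j}$ and use (\ref{sparse}). By (\ref{measure}), both normalized moments tend to infinity in measure along $(n_j)$. \halmos

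\section*{3.~ Diffusion coefficients of power type}

The coefficients in theorem 1.2 b) are fitted to a given sequence. The loss of moments already occurs in the equation
\begin{equation}\label{power}
d\xi_t=S(\vth,t)\,dt+(1+\xi_t^2)^{\alpha/2}\,dW_t\,,\qquad\xi_0=0\,,\qquad\tfrac12<\alpha<1\,,
\end{equation}
which satisfies $(B1)$. Here the upper and lower bounds have the same order in one fixed model.

\medskip
{\bf 3.1 Theorem: } Consider (\ref{power}) with a signal satisfying $(A3)+(A4)+(B2)$, and put $p^*=1/(1-\alpha)$.

a) For $\ell(x)=x^p$ with $0<p<p^*$, the sequence $(\wh\vth_n)$ attains the bound at every $\vth$.

b) For $p\ge p^*$ we have $E_\vth|\wh\vth_n-\vth|^p=O(n^{-p^*/2})$ at every $\vth$. Conversely, for every $\delta>0$ there is $c>0$ such that, for all large $n$ and every estimator,
$$
E_\vth|\wt\vth_n-\vth|^p\;\ge\;c\,n^{-p^*/2}
$$
outside a set of parameters of measure less than $\delta$.

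{\bf Proof: } Put $\gamma=p^*/2>1$. The condition $z\ge\sqrt n\,\si(z)$ holds for $z=Cn^\gamma$ with $C$ large. So (\ref{measure}) holds with $q_n=n^{-\gamma}/C$, which gives the lower bound. The other assertions follow from (\ref{excess}) and (\ref{qbar}) once we show $q_\vth(t)\le Ct^{-\gamma}$.

1)~ Start at any time from $|x|\le R$, and put $y_i=2^iR$. By (\ref{psi}), $\psi(y)\le Cy^{1/\gamma}$. By (\ref{hit}), the mean exit time from $\{0<|x|<y_i\}$ is therefore at most $Cy_i^{1/\gamma}$, uniformly in initial time and position. By the Markov property, its moment of integer order $\beta$ is at most $\beta!\,(Cy_i^{1/\gamma})^\beta$.

For $i\ge2$, the level $y_{i-1}$ is reached before $0$ with probability at most $C/y_i$. Split $T_0\wedge T_{y_l}$ at the times when the successive levels are reached. For $\beta>\gamma$, Minkowski's inequality gives
$$
E(T_0\wedge T_{y_l})^\beta\;\le\;C\Big(\sum_{i\le l}y_i^{1/\gamma-1/\beta}\Big)^\beta\;\le\;C\,y_l^{\beta/\gamma-1}\,.
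$$
For $t\ge1$ choose $y_l$ of order $t^\gamma$. Then the probability of $\{T_0>t\}$ is at most
$$
C/y_l+C\,t^{-\beta}y_l^{\beta/\gamma-1}\;\le\;C\,t^{-\gamma}\,.
$$

2)~ An attempt consists in waiting until $\xi$ hits $0$, and then until either two time units have passed or $|\xi|=R$. In the first case the attempt succeeds, and a whole segment lies in $K$. Otherwise the next attempt begins. By the support property, continuity in the starting time and periodicity, each attempt succeeds with conditional probability at least $c$.

If $\rho_1>t$, then for some $i$ the first $i-1$ attempts fail and the $i$-th lasts longer than $t/(2i^2)$. By step 1),
$$
q_\vth(t)\;\le\;C\sum_{i\ge1}(1-c)^{i-1}\,(2i^2/t)^\gamma\;\le\;C\,t^{-\gamma}\,.
$$
\halmos

\medskip
{\bf 3.2 Remark: } Under $(B1)$, the linear signals $\sum_j\vth_jf_j$ mentioned after theorem 1.2 satisfy all six hypotheses $(H1)$--$(H6)$ of [HK 09]. So none of these hypotheses excludes our counterexamples. Indeed, $(H1)$--$(H4)$ follow from admissibility, and $(H5)$ holds because $\dot S_\vth$ does not depend on $\vth$. For $(H6)$ it suffices to show that $\vth\mapsto I^{(\vth)}$ is continuous.

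Choose a continuous $f\ge1$, increasing to infinity, with $\int_0^\infty fw<\infty$. Replace $w(u)$ by $f(u)w(u)$ in the definition (\ref{psi}) of $\psi$. As in step 2) of 2.4 we get $V\ge0$ with $\mathcal L_tV\le C-f(|x|)$, uniformly in $\vth$. By the ergodic theorem and Fatou's lemma, the stationary segment satisfies $\int_0^1Ef(|\xi_t|)\,dt\le C$. So $Ef(|\xi_t|)\le C$ for some $t\in[0,1]$. By linear growth of the coefficients, the stationary laws of $\xi_1$ are then tight, uniformly in $\vth$. As $\zeta\to\vth$, their limit points are invariant for the grid chain under $\vth$. By uniqueness, $m^{(\zeta)}\to m^{(\vth)}$ weakly. Since $w$ is bounded and continuous, $I^{(\zeta)}\to I^{(\vth)}$.

\section*{References}

[CHLS 97]\quad Conley, T., Hansen, L., Luttmer, E., Scheinkman, J.: Short-term interest rates as subordinated diffusions. Rev.\ Financial Studies {\bf 10}, 525--577 (1997).

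[FOPS 16]\quad Falahatgar, M., Orlitsky, A., Pichapati, V., Suresh, A.: Learning Markov distributions: does estimation trump compression? Proc.\ IEEE Int.\ Symp.\ Information Theory (2016).

[FN 71]\quad Fuk, D., Nagaev, S.: Probability inequalities for sums of independent random variables. Theory Probab.\ Appl.\ {\bf 16}, 643--660 (1971).

[HJW 21]\quad Han, Y., Jana, S., Wu, Y.: Optimal prediction of Markov chains with and without spectral gap. {\tt arXiv:2106.13947}.

[Ho 16]\quad Holbach, S.: Local asymptotic normality for shape and periodicity in the drift of a time inhomogeneous diffusion. {\tt arXiv:1610.04093}.

[Ho 19]\quad Holbach, S.: Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables. {\tt arXiv:1903.03440}.

[HK 09]\quad H\"opfner, R., Kutoyants, Y.: On LAN for parametrized continuous periodic signals in a time inhomogeneous diffusion. Statistics \& Decisions {\bf 27} (2009). {\tt arXiv:1003.3546}.

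[HK 10]\quad H\"opfner, R., Kutoyants, Y.: Estimating discontinuous periodic signals in a time inhomogeneous diffusion. Statist.\ Inference Stoch.\ Proc.\ {\bf 13} (2010). {\tt arXiv:0903.5061}.

[HK 11]\quad H\"opfner, R., Kutoyants, Y.: Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion. Math.\ Methods Statist.\ {\bf 20} (2011). {\tt arXiv:1010.5105}.

[IH 81]\quad Ibragimov, I., Has'minskii, R.: Statistical estimation: asymptotic theory. Springer 1981.

[K 04]\quad Kutoyants, Y.: Statistical inference for ergodic diffusion processes. Springer 2004.

[LY 90]\quad Le Cam, L., Yang, G.: Asymptotics in statistics: some basic concepts. Springer 1990.

[LL 11]\quad L\"ocherbach, E., Loukianova, D.: Polynomial deviation bounds for recurrent Harris processes having general state space. {\tt arXiv:1103.5610}.

[LLL 11]\quad L\"ocherbach, E., Loukianova, D., Loukianov, O.: Polynomial bounds in the ergodic theorem for one-dimensional diffusions and integrability of hitting times. Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.\ {\bf 47}, 425--449 (2011).

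[MT 93]\quad Meyn, S., Tweedie, R.: Markov chains and stochastic stability. Springer 1993.

[RY 91]\quad Revuz, D., Yor, M.: Continuous martingales and Brownian motion. Springer 1991.

[Y 11]\quad Yoshida, N.: Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. Ann.\ Inst.\ Statist.\ Math.\ {\bf 63}, 431--479 (2011).

\end{document}
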